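# Robust Chinese Remainder Theorem for Almost All Moduli with Prescribed Common Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of the Chinese remainder theorem (CRT) depends on the factors that the moduli share. The multi-stage robust CRT turns such factors into a guaranteed error bound, but it does not tell how much robustness a general set of moduli really has. In this paper, we answer this question asymptotically for almost all moduli with any prescribed pattern of common factors. The numbers of moduli and of factors are fixed. Each factor divides a prescribed subset of the moduli and has a prescribed upper limit, and the product of the limits is at most $X$.

We first show that every grouping of the moduli gives a lower bound, in terms of least common multiples (lcm), on the largest number of folding vectors that explain the same erroneous remainders. We then prove that, for large $X$ and all but a fraction $X^{-c\epsilon^2}$ of the choices of the factors, the best of these bounds is tight within a factor $X^\epsilon$. This holds simultaneously for all ranges up to the lcm and all error bounds below half of the respective moduli. For such moduli we obtain closed forms, up to factors $X^{O(\epsilon)}$, for the optimal success probability under uniform errors, the robustness bound, and the dynamic range when the errors are a factor $X^\epsilon$ below the smallest modulus. A polynomial-time rounding algorithm attains the robustness bound to the same accuracy.

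## I. Introduction

Phase unwrapping and frequency estimation from undersampled waveforms both require recovering a large integer $N$ from noisy remainders modulo $M_1,\dots,M_L$. The CRT solves the noiseless problem, but one unit of error can move its output across the whole range. A robust CRT determines the folding numbers $\lfloor N/M_i\rfloor$ exactly, after which the error in $N$ is no larger than the remainder errors.

When the moduli are a common factor times pairwise co-prime integers, errors below a quarter of that factor can be tolerated [1], [2], and this is sharp [4]. Xiao, Xia and Wang [3] considered general moduli. They found that grouping the moduli and reconstructing in stages can enlarge the error bound, so that factors shared by only some of the moduli are also useful. A multidimensional version is given in [5]. These bounds are sufficient conditions, and they leave open what an arbitrary pattern of common factors is actually worth.

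A second line of work trades range for robustness. Closed forms are known for two moduli [6]. For any number of moduli, exact characterizations were obtained in [7] for a uniform error bound and, recently, by Guo and Xia [8] for non-uniform bounds. They are minima over all integers or all pairs of folding vectors in the range, and do not show how large the answer is. Moduli with one common factor are designed in [9]. Random prime moduli are analyzed in [7], [10], and lattice decoders appear in [10], [11].

In this paper, we determine the size of the answer for almost all moduli of every pattern. Fix $L$ and nonempty sets $E_1,\dots,E_m\subseteq\{1,\dots,L\}$, and let

$$M_i=\prod_{e:\,i\in E_e}q_e,\qquad 1\le q_e\le Q_e,\qquad \prod_{e=1}^m Q_e\le X. \tag{1}$$

Every set of moduli belongs to such a family. To see this, for each prime power $p^s>1$ dividing the lcm, put one factor $p$ into the $q_e$ with $E_e=\{i:p^s\mid M_i\}$.

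Write $\delta_B$ for the lcm of the moduli in a group $B$, and $\delta$ for the lcm of all of them. For error bounds $\tau_i$, write $w_B=\min_{i\in B}(2\tau_i+1)$. Our main result, Theorem 2, implies the following as $X\to\infty$, for all but a vanishing fraction of the tuples $(q_e)$. The largest uniform error bound $\tau$ over the full range satisfies

$$2\tau+1=X^{o(1)}\min_{B_1,\dots,B_k;\ k\ge2}\left(\frac{\delta_{B_1}\cdots\delta_{B_k}}{\delta}\right)^{1/(k-1)}. \tag{2}$$

If all $2\tau_i+1$ are at most $X^{-\epsilon}\min_iM_i$ for a fixed $\epsilon>0$, the dynamic range is

$$X^{o(1)}\ \min_i(2\tau_i+1)\min_{B_1,\dots,B_k}\ \prod_{j=1}^k\frac{\delta_{B_j}}{w_{B_j}}. \tag{3}$$

The minima run over the partitions of $\{1,\dots,L\}$. Thus groupings, which give sufficient conditions in [3], also give necessary conditions, and for almost all moduli there is essentially no other obstruction. The theorem also determines the list size and the success probability beyond the threshold of unique reconstruction. For one pattern with factors of size $Q$, the true robustness bound is $Q^{L/2+o(1)}$, while the multi-stage bounds of [3] are at most $Q/4$.

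When many moduli share large factors, a direct union bound would require counting integer vectors with large common divisors on many overlapping sets of coordinates. Our proof avoids this count. We first build one good tuple from small primes. We then show that one good value of a factor forces almost all somewhat larger values to be good (Lemma 2).

The logarithm of the minimum in (2) is the partition formula for the secret key capacity of the source formed by the remainders [12], [13]. Similar partition conditions govern random Reed–Solomon codes [14]. Our first step borrows the use of a potential on subspaces from [15], and the chain structure of dense sublattices from [16], [17]. The second step is an integer counterpart of the independence of eigenvectors with distinct eigenvalues, which we have not seen elsewhere.

The rest of the paper has the following plan. Section II proves the grouping bound for arbitrary moduli. Section III proves that it is tight for almost all moduli. Section IV gives the reconstruction algorithm and the closed forms. Section V presents examples, and Section VI concludes.

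## II. A Grouping Bound for Arbitrary Moduli

Let $L\ge2$, let $M_1,\dots,M_L$ be positive integers, and let $M_{\min}$ be the smallest. The unknown integer satisfies $0\le N<D$, where $D\le\delta$ is a positive integer, and

$$N=n_iM_i+r_i,\qquad 0\le r_i<M_i .$$

We observe integers $\tilde r_i=r_i+\Delta r_i\in[0,M_i)$ with $|\Delta r_i|\le\tau_i$, where the $\tau_i$ are nonnegative integers. It is convenient to treat the range as one more measurement, with index $0$. Put

$$w=(w_0,w_1,\dots,w_L)=(D,\,2\tau_1+1,\dots,2\tau_L+1).$$

We call $w$ *admissible* if $w_i\le M_i$ for $1\le i\le L$.

The *list size* $\ell(w)$ is the largest number of folding vectors $(n_1,\dots,n_L)$ consistent with one observation. Robust reconstruction is possible exactly when $\ell(w)=1$. The *success probability* $\gamma(w)$ is the largest probability of finding the folding vector when $N$ is uniform and, given $N$, the $\tilde r_i$ are independent and uniform on their allowed values.

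Let us first look at the moduli $\{143,91,77\}$, with $D=\delta=1001$ and a uniform bound $\tau$. Their pairwise greatest common divisors (gcd) are $13$, $11$ and $7$, so no grouping in [3] guarantees more than $\tau<13/4$. However, two different folding vectors can be confused only if multiples of the three moduli, not all equal, lie within $4\tau$ of each other. The closest such multiples are $33$ apart, for instance $429,455,462$. Hence $\tau<33/4$ suffices. The number $33$ is close to $\sqrt{1001}\approx31.6$, which is the minimum in (2).

We now define the general bound. For any $w\in\mathbb R_{>0}^{L+1}$, let $w_B=\min_{i\in B}w_i$ and $w_*=\min_{0\le i\le L}w_i$. A *grouping* $\mathcal P$ is a partition of $\{0,1,\dots,L\}$ into nonempty sets $B_0,\dots,B_k$, with $0\in B_0$ and $k\ge0$. Define

$$A_{\mathcal P}(w)=\frac{w_{B_0}}{w_*}\prod_{j=1}^k\frac{w_{B_j}}{\delta_{B_j}},\qquad A(w)=\max_{\mathcal P}A_{\mathcal P}(w). \tag{4}$$

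The grouping with $k=0$ gives $A(w)\ge1$. Note that $w_{B_0}\cdots w_{B_k}/w_*$ is the product of the $k$ largest of the $k+1$ numbers $w_{B_j}$. Therefore $A_{\mathcal P}$ is nondecreasing in each $w_i$, and

$$A_{\mathcal P}(tw)=t^kA_{\mathcal P}(w)\qquad(t>0). \tag{5}$$

For $x\in\mathbb R^L$ we always set $x_0=0$. Define

$$\Lambda=M_1\mathbb Z\times\dots\times M_L\mathbb Z,\qquad \Omega_w=\{x\in\mathbb R^L:|x_i-x_j|\le w_i+w_j\text{ for }0\le i,j\le L\},$$

and let $Z(w)=|\Lambda\cap\Omega_w|$. Finally, put $C_0=3\cdot12^L$.

**Theorem 1.** *For arbitrary moduli and every admissible $w$,*

$$\frac{A(w)}{C_0}\le\frac1{\gamma(w)}\le\ell(w)\le Z(w).$$

*Proof.* We start with the first inequality. Fix a grouping, and put $D_0=D$ and $D_j=\delta_{B_j}$ for $j\ge1$. Cut $\{0,\dots,D_j-1\}$ into intervals, starting a new interval at each multiple of $w_{B_j}$ and at each multiple of any $M_i$ with $i\in B_j\setminus\{0\}$. Since $w_{B_j}\le M_i$ and $w_{B_j}\le D_j$, the number of intervals is at most

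$$1+(|B_j|+1)D_j/w_{B_j}\le3^{|B_j|}D_j/w_{B_j}.$$

Classify $N$ by the intervals that contain $N\bmod D_j$, for $0\le j\le k$. Within one class, each $r_i$ lies among $w_i$ consecutive integers, so $\tilde r_i$ takes fewer than $2w_i$ values. The number of possible observations is therefore at most

$$3^{L+1}\frac{D}{w_*A_{\mathcal P}(w)}\prod_{i=1}^L2w_i. \tag{6}$$

At most $w_*$ integers $N$ have a given folding vector and are consistent with a given observation. Given $N$, each $\tilde r_i$ has at least $\tau_i+1\ge w_i/2$ allowed values. Hence any pair of a folding vector and an observation has probability at most $(w_*/D)\prod_{i=1}^L(2/w_i)$. Multiplying by (6) gives $\gamma(w)\le C_0/A_{\mathcal P}(w)$.

Choosing a consistent folding vector at random proves the second inequality.

For the third, let $N$ and $N'$ be consistent with the same observation, and put $x_i=(n_i-n_i')M_i$. With $r_0=N$ and $r_0'=N'$, we have

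$$x_i=(N-N')-(r_i-r_i'),\qquad |r_i-r_i'|<w_i\qquad(0\le i\le L).$$

Thus $x\in\Lambda\cap\Omega_w$. For fixed $N'$, the vector $x$ determines the folding vector of $N$. ∎

## III. Robust CRT for Almost All Moduli

We next show that the two ends of the chain in Theorem 1 almost always agree. Let $X\ge\delta$ and $\kappa\ge1$. We call the moduli *$\kappa$-regular at scale $X$* if

$$Z(w)\le\kappa A(w)\qquad\text{for all }w\in[X^{-1},X^2]^{L+1}.$$

**Theorem 2.** *For all $L\ge2$ and $m\ge1$ there are constants $C$ and $X_0$ with the following property. Let $E_1,\dots,E_m$ be nonempty subsets of $\{1,\dots,L\}$, and let $X\ge X_0$. Let $Q_1,\dots,Q_m$ be positive integers with product at most $X$, and let $\log X\le T\le X$. Then, for all but a fraction at most $1/T$ of the integer tuples $(q_e)$ in (1), the moduli are $\kappa$-regular at scale $X$ with*

$$\kappa=\exp\big(C\sqrt{\log X\,\log T}\big).$$

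*In particular, for these moduli and all admissible $w$ simultaneously,*

$$A(w)/C_0\le1/\gamma(w)\le\ell(w)\le\kappa A(w).$$

**Remark 1.** For fixed $0<\epsilon<1$ and large $X$, the choice $T=X^{(\epsilon/C)^2}$ gives $\kappa=X^\epsilon$. The choice $T=(\log X)^{m+1}$ gives $\kappa=X^{o(1)}$. If all $Q_e\ge2$, the tuples of primes $q_e\in(Q_e/2,Q_e]$ have density at least a constant times $(\log X)^{-m}$. So the theorem also covers almost all of these tuples.

In this section, implied constants depend only on $L$ and $m$, and $X$ is sufficiently large. We write $\Lambda(q)$ for the lattice of the moduli (1). Put

$$Q_B=\prod_{e:\,E_e\cap B\ne\emptyset}Q_e,$$

and let $A_Q(w)$ be (4) with $Q_B$ in place of $\delta_B$. For every tuple in (1) we have $\delta_B\le Q_B$, so $1\le A_Q(w)\le A(w)$.

Let $\mathcal W$ be the set of $w$ whose entries are powers of two in $[X^{-1},2X^2]$. Then $|\mathcal W|=O((\log X)^{L+1})$. Rounding the entries of $w$ up to powers of two does not decrease $Z(w)$, and it increases $A_Q(w)$ by a factor at most $2^L$. It therefore suffices to prove

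$$|\Lambda(q)\cap\Omega_w|\le2^{-L}\kappa A_Q(w)\qquad\text{for all }w\in\mathcal W. \tag{7}$$

For each $w$, fix an index $o$ with $w_o=w_*$, and define a Euclidean norm on $\mathbb R^L$ by

$$\|x\|_w^2=\sum_{0\le i\le L,\ i\ne o}\frac{(x_i-x_o)^2}{w_i^2}.$$

The triangle inequality gives

$$\{\|x\|_w\le1\}\subseteq\Omega_w\subseteq\{\|x\|_w\le2\sqrt L\}. \tag{8}$$

For $w\in\mathcal W$ we also have $\Omega_w\subseteq[-4X^2,4X^2]^L$.

### A. One Good Set of Moduli

Let $W\subseteq\mathbb R^L$ be a rational subspace. We write $\det_w(\Lambda\cap W)$ for the covolume of $\Lambda\cap W$ in $W$ under $\|\cdot\|_w$, with the value $1$ for $W=0$. We write $d_e(W)$ for the dimension of the projection of $W$ onto the coordinates in $E_e$. The first lemma explains why groupings are the only subspaces that matter.

**Lemma 1.** *For real $Q_e\ge1$, every $w$ and every rational subspace $W$,*

$$\det\nolimits_w(\mathbb Z^L\cap W)\prod_eQ_e^{d_e(W)}\ge\frac1{A_Q(w)}.$$

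*Proof.* Let $k=\dim W$. The case $k=0$ is clear. Let $f_i$ be the restriction of the coordinate $x_i$ to $W$, so that $f_0=0$. Choose a basis of the dual space of $W$ among the $f_i$. Let $F_j$ be the span of its first $j$ members, with $F_0=0$. The sets

$$B_0=\{i:f_i=0\},\qquad B_j=\{i:f_i\in F_j\setminus F_{j-1}\}\quad(1\le j\le k)$$

form a grouping. Forms taken from distinct sets among $B_1,\dots,B_k$ are linearly independent. So $d_e(W)$ is at least the number of these sets that meet $E_e$, and

$$\prod_eQ_e^{d_e(W)}\ge\prod_{j=1}^kQ_{B_j}. \tag{9}$$

For $0\le j\le k$, choose $i_j\in B_j$ with $w_{i_j}=w_{B_j}$, taking $o$ as one of these indices. The forms $f_{i_0},\dots,f_{i_k}$ are affinely independent. Hence the $k$ forms $f_{i_j}-f_o$ with $i_j\ne o$ are linearly independent. Their determinant on a basis of $\mathbb Z^L\cap W$ is a nonzero integer. By the Cauchy–Binet formula,

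$$\det\nolimits_w(\mathbb Z^L\cap W)\ge\frac{w_*}{w_{B_0}\cdots w_{B_k}}.$$

Multiplying by (9) proves the lemma. ∎

We also use the following standard inequality [16]. For rational subspaces $W$ and $W'$,

$$\det\nolimits_w(\Lambda\cap(W+W'))\,\det\nolimits_w(\Lambda\cap W\cap W')\le\det\nolimits_w(\Lambda\cap W)\,\det\nolimits_w(\Lambda\cap W'). \tag{10}$$

**Theorem 3.** *Let $Q_e\ge1$ be real numbers with product at most $X$, where $X$ is sufficiently large in terms of $L$ and $m$, and put $R=(\log X)^{L+3}$. There are positive integers $a_e\in(Q_e/R,Q_e]$, with no prime factor above $R$, such that*

$$|\Lambda(a)\cap\Omega_w|\le R^{O(1)}A_Q(w)\qquad\text{for all }w\in\mathcal W.$$

*Proof.* We start from $a=(1,\dots,1)$ and multiply one entry at a time by a prime, keeping $a_e\le Q_e$. For $w\in\mathcal W$ and a rational subspace $W$ of dimension $k$, define

$$\Phi_w(W)=\log\det\nolimits_w(\Lambda(a)\cap W)+\sum_ed_e(W)\log\frac{Q_e}{a_e}+\log A_Q(w)+k(L-k)L\log R .$$

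We maintain $\Phi_w(W)\ge0$ for all $w$ and $W$. Lemma 1 gives this at the start. Call $W$ *tight* for $w$ if $\Phi_w(W)<L\log R$.

*The tight subspaces form a chain.* Suppose that neither of $W,W'$ contains the other. Let $s,s'\ge1$ be the codimensions of $W\cap W'$ in $W$ and $W'$. Consider the expression

$$\Phi_w(W)+\Phi_w(W')-\Phi_w(W+W')-\Phi_w(W\cap W').$$

The covolume terms contribute a nonnegative amount by (10). So does each $d_e$, since a projection maps $W+W'$ onto the sum of the images and $W\cap W'$ into their intersection. The terms $\log A_Q(w)$ cancel, and the last terms contribute $2ss'L\log R$. Since $\Phi_w\ge0$, we get $\Phi_w(W)+\Phi_w(W')\ge2L\log R$. So $W$ and $W'$ are not both tight, and each $w$ has at most $L$ nonzero tight subspaces.

*One multiplication.* Suppose that $a_e\le Q_e/R$ for some $e$, and replace $a_e$ by $pa_e$ for a prime $p\le R$. For $W\ne0$, let $U$ be the $k\times L$ integer matrix with rows $(x_i/M_i)_{i=1}^L$, where $x$ runs through a basis of the old lattice $\Lambda(a)\cap W$ and the $M_i$ are the old moduli. The columns of $U$ indexed by $E_e$ have rank $d_e(W)$ over $\mathbb Q$. Let $d'$ be their rank modulo $p$.

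The new lattice in $W$ is the kernel of the map $x\mapsto(x_i/M_i\bmod p)_{i\in E_e}$, so it has index $p^{d'}$ in the old one. Thus $\Phi_w(W)$ decreases by exactly

$$(d_e(W)-d')\log p\le L\log R.$$

Hence $\Phi_w(W)$ stays nonnegative if $W$ was not tight.

Now let $W$ be tight. Choose a nonsingular $k\times k$ submatrix of $U$ that contains $d_e(W)$ columns from $E_e$, and let $u$ be its determinant. If $p\nmid u$, then $d'=d_e(W)$ and $\Phi_w(W)$ does not change.

The last three terms of $\Phi_w$ are nonnegative, so tightness gives $\det_w(\Lambda(a)\cap W)<R^L$. By (8), the map $x\mapsto(x_i/M_i)_i$ has norm at most $4\sqrt LX^2$ from $\|\cdot\|_w$ to the usual Euclidean norm. Therefore

$$0<|u|\le(4\sqrt LX^2R)^L,$$

and $u$ has $O(\log X)$ prime divisors. Over all $w\in\mathcal W$ and all tight subspaces, only $O((\log X)^{L+2})$ primes must be avoided. By Chebyshev's estimate, there are more primes than this up to $R$. So some $p\le R$ preserves $\Phi_w\ge0$ for all $w$.

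*Counting points.* The process stops when $Q_e/a_e<R$ for every $e$. Then $\Phi_w\ge0$ gives

$$\det\nolimits_w(\Lambda(a)\cap W)\ge R^{-mL-L^3}/A_Q(w)\qquad\text{for all }W. \tag{11}$$

Take $W$ to be the span of $\Lambda(a)\cap\Omega_w$. If $W=0$, there is nothing to prove. Otherwise, choose $k$ independent points of this set. Their parallelepiped contains a fundamental domain for $\Lambda(a)\cap W$. The translates of this domain by the points of $\Lambda(a)\cap\Omega_w$ are disjoint. By (8), they lie in the ball of radius $2\sqrt L(k+1)$ in $W$. Thus

$$|\Lambda(a)\cap\Omega_w|\,\det\nolimits_w(\Lambda(a)\cap W)=O(1),$$

and (11) completes the proof. ∎

In particular, every pattern is realized by $(\log X)^{O(1)}$-regular moduli. Their factors have only small prime divisors, so they are far from typical.

### B. From One Good Set to Almost All

We now let one factor vary along an arithmetic progression. Fix $E\subseteq\{1,\dots,L\}$ and positive integers $M_1',\dots,M_L'$. For a positive integer $q$, let $\Lambda_q$ be the lattice with moduli $qM_i'$ for $i\in E$ and $M_i'$ for $i\notin E$.

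**Lemma 2.** *Let $G$ be a subgroup of $\mathbb Z^L$. Let $\Omega\subseteq[-H,H]^L$, with $H\ge1$, be convex and symmetric about $0$. Let $S\ge1$ and $K\ge2L$ be integers, and put*

$$\rho=2KS^K(3KH)^{2L/K}.$$

*Suppose that $\Lambda_a\cap G\cap\rho\Omega=\{0\}$ for some positive integer $a$. Then, for every positive integer $b$, fewer than $K$ of the integers $q=b+sa$, $0\le s<S$, satisfy $\Lambda_q\cap G\cap\Omega\ne\{0\}$.*

*Proof.* Suppose that there are distinct $s_1,\dots,s_K\in\{0,\dots,S-1\}$ and nonzero vectors $x^{(j)}\in\Lambda_{b+s_ja}\cap G\cap\Omega$. Write

$$x^{(j)}=u^{(j)}+(b+s_ja)v^{(j)},$$

where $u^{(j)},v^{(j)}\in\Lambda_1$, the vector $u^{(j)}$ is supported outside $E$, and $v^{(j)}$ is supported in $E$. The entries of $v^{(j)}$ have absolute value at most $H$. Also $v^{(j)}\ne0$, since otherwise $x^{(j)}\in\Lambda_a\cap G\cap\rho\Omega$.

Put $Y=\lceil(3KH)^{2L/K}\rceil$. Since $K\ge2L$,

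$$(Y+1)^K>Y^LY^{K/2}\ge(3KHY)^L\ge(2KHY+1)^L.$$

So two of the sums $\sum_jc_jv^{(j)}$ with integers $0\le c_j\le Y$ coincide. Subtracting them gives integers $|c_j|\le Y$, not all zero, with $\sum_jc_jv^{(j)}=0$.

We claim that

$$\sum_{j=1}^Kc_js_j^h\,v^{(j)}=0\qquad\text{for }0\le h<K, \tag{12}$$

where $0^0=1$. We have just shown this for $h=0$. Assume it for some $h<K-1$. Then the terms containing $b$ cancel in

$$z=\sum_jc_js_j^h\,x^{(j)}=\sum_jc_js_j^h\,u^{(j)}+a\sum_jc_js_j^{h+1}v^{(j)}.$$

The right side shows that $z\in\Lambda_a$. The middle expression shows that $z\in G\cap\rho\Omega$, because $\sum_j|c_j|s_j^h\le KYS^K\le\rho$. Hence $z=0$. Its coordinates in $E$ give (12) for $h+1$, which proves the claim.

The Vandermonde matrix of $s_1,\dots,s_K$ is invertible. So (12) forces $c_jv^{(j)}=0$ for every $j$, a contradiction. ∎

*Proof of Theorem 2.* Set

$$\eta=\sqrt{\log X\log T},\qquad S=\lceil T^{L+3}\rceil,\qquad K=2L\left\lceil\sqrt{\log X/\log T}\right\rceil .$$

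Since $\log X\le T\le X$, each of $\log R$, $\log K$, $K\log S$ and $(\log X)/K$ is $O(\eta)$. Define $\sigma_m=2$ and

$$\sigma_{e-1}=\sigma_e\cdot2KS^K(12KX^2\sigma_e)^{2L/K}\qquad(e=m,\dots,1).$$

Then $\log\sigma_{e-1}\le2\log\sigma_e+O(\eta)$, so $\log\sigma_0=O(\eta)$.

Apply Theorem 3 to the limits $Q_e'=\max(1,Q_e/S)$, and let $a$ be the resulting tuple. Note that $A_{Q'}(w)\le S^{mL}A_Q(w)$. Fix $w\in\mathcal W$.

*Choice of a subgroup.* By the usual volume argument, $\sigma_0\Omega_w$ is covered by at most $(4\sigma_0+1)^L$ translates of $\Omega_w/2$. Each translate contains at most $|\Lambda(a)\cap\Omega_w|$ points of $\Lambda(a)$. Hence

$$Z^*:=|\Lambda(a)\cap\sigma_0\Omega_w|\le\exp(O(\eta))A_Q(w).$$

Choose a prime $p$ with $\max(Z^*,R)<p\le2\max(Z^*,R)$.

No nonzero $x\in\Lambda(a)\cap\sigma_0\Omega_w$ lies in $p\mathbb Z^L$. Indeed, $p$ is co-prime to the moduli, so the points $jx/p$ with $1\le j\le p$ would all lie in $\Lambda(a)\cap\sigma_0\Omega_w$, although $p>Z^*$. A uniformly random linear form modulo $p$ therefore vanishes at each such $x$ with probability $1/p$. Since $Z^*<p$, some form vanishes at none of them. Its kernel $G\subseteq\mathbb Z^L$ has index at most $p$ and satisfies

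$$\Lambda(a)\cap G\cap\sigma_0\Omega_w=\{0\}. \tag{13}$$

*Replacing the factors one at a time.* Choose the $q_e\in\{1,\dots,Q_e\}$ independently and uniformly. For $0\le e\le m$, let $\mathcal E_e$ be the event

$$\Lambda(q_1,\dots,q_e,a_{e+1},\dots,a_m)\cap G\cap\sigma_e\Omega_w=\{0\}.$$

By (13), $\mathcal E_0$ holds. Condition on values $q_1,\dots,q_{e-1}$ for which $\mathcal E_{e-1}$ holds. There are two cases.

**Case A:** $Q_e<S$. Then $a_e=1$. Replacing it by $q_e$ passes to a sublattice, so $\mathcal E_e$ holds.

**Case B:** $Q_e\ge S$. Then $Sa_e\le Q_e$. Cover $\{1,\dots,Q_e\}$ by at most $2Q_e/(Sa_e)$ blocks of $Sa_e$ consecutive positive integers. Each block consists of $a_e$ progressions with difference $a_e$ and length $S$. Apply Lemma 2 with $E=E_e$, $\Omega=\sigma_e\Omega_w$ and $H=4X^2\sigma_e$, so that $\rho\sigma_e=\sigma_{e-1}$. Each progression contains fewer than $K$ values of $q_e$ for which $\mathcal E_e$ fails. The conditional probability of failure is thus at most $2K/S$.

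It follows that $\mathcal E_m$ fails with probability at most $2mK/S$.

When $\mathcal E_m$ holds, distinct points of $\Lambda(q)\cap\Omega_w$ lie in distinct cosets of $G$, because their difference is in $2\Omega_w$. Therefore

$$|\Lambda(q)\cap\Omega_w|\le p\le\exp(O(\eta))A_Q(w).$$

Finally, we take a union bound over $w\in\mathcal W$. The total probability of failure is at most

$$|\mathcal W|\,\frac{2mK}S=O\!\left(\frac{(\log X)^{L+3/2}}{T^{L+3}}\right)\le\frac1T$$

for large $X$. This proves (7). The last assertion of the theorem follows from Theorem 1, since admissible vectors lie in $[1,X]^{L+1}$. ∎

## IV. A Reconstruction Algorithm and Closed-Form Bounds

Throughout this section, the moduli are $\kappa$-regular at scale $X$. We first show that the necessary condition $A(w)\le C_0$ from Theorem 1 becomes sufficient after a small reduction of the errors, with no loss of range.

We use Babai's theorem [19]. For an LLL-reduced basis [18] of an $L$-dimensional lattice, rounding the coordinates of a target gives a lattice point whose distance from the target is at most $\beta=1+2L(9/2)^{L/2}$ times the minimum distance.

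Let $t$ be an integer with

$$8\sqrt L(1+\beta)C_0\,\kappa\le t\le X. \tag{14}$$

For moduli with $\kappa=X^{o(1)}$, we may take $t=X^{o(1)}$. Given a range $D\le\delta$ and numbers $u_1,\dots,u_L\in[1,D]$, put

$$w=(tD,\,u_1/t,\dots,u_L/t).$$

For this $w$ we have $o\ge1$. The algorithm is as follows.

- **Step 1:** Compute a matrix $V$ whose columns are an LLL-reduced basis of $\Lambda$ under $\|\cdot\|_w$. This step does not depend on the observation.
- **Step 2:** Compute $\hat x=V[-V^{-1}\tilde r]$, where $[\cdot]$ rounds each entry to a nearest integer.
- **Step 3:** Compute $\hat n_i=(\hat x_i\bmod\delta)/M_i$ for $1\le i\le L$.
- **Step 4:** Output $\hat N=\hat n_oM_o+\tilde r_o$.

For rational $u_i$, the running time is polynomial in the input length.

**Theorem 4.** *Let the moduli be $\kappa$-regular at scale $X$, and let $t$ satisfy (14). Let $D\le\delta$ and $u_i\in[1,D]$ satisfy $A(D,u_1,\dots,u_L)\le C_0$. If $0\le N<D$ and $|\Delta r_i|\le u_i/t^2$ for all $i$, then $\hat n_i=n_i$ for all $i$, and $|\hat N-N|\le\min_iu_i/t^2$.*

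*Proof.* Compare $A_{\mathcal P}(w)$ with $A_{\mathcal P}(D,u_1,\dots,u_L)$. Since $u_i\le D$, their ratio is $t^{-k}$ if $B_0\ne\{0\}$, and $t^{2-k}$ if $B_0=\{0\}$. The ratio exceeds $1$ only when $B_0=\{0\}$ and $k=1$, and then $A_{\mathcal P}(w)=tD/\delta$. Put $y=tD/\delta$ and $\kappa'=C_0\kappa$. As $w\in[X^{-1},X^2]^{L+1}$, regularity gives

$$Z(w)\le\kappa'\max(1,y). \tag{15}$$

Let $\mathbf 1$ be the all-one vector. We claim that every $z\in\Lambda$ with $\|z\|_w\le1/(4\kappa')$ is an integer multiple of $\delta\mathbf1$. Otherwise, $z$ is not parallel to $\mathbf1$, and the lattice points

$$jz+h\delta\mathbf1,\qquad j,h\in\mathbb Z,\quad|j|\le2\kappa',\quad|h|\le y/2,$$

are distinct. Since $\|\delta\mathbf1\|_w=1/y$, they have norm at most $1$, so they lie in $\Omega_w$. Their number exceeds $2\kappa'\max(1,y/2)$. This contradicts (15) and proves the claim.

Now let $x=(n_iM_i)_i\in\Lambda$. Then $x+\tilde r=N\mathbf1+\Delta r$. Each of the $L$ terms defining $\|x+\tilde r\|_w^2$ is at most $4/t^2$. Babai's theorem and (14) give

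$$\|\hat x-x\|_w\le(1+\beta)\frac{2\sqrt L}{t}\le\frac1{4\kappa'}.$$

By the claim, $\hat x_i\equiv n_iM_i\pmod\delta$. Since $0\le n_iM_i<\delta$, Step 3 returns $n_i$. Finally, $\hat N-N=\Delta r_o$. ∎

In particular, suppose that any method tolerates admissible error bounds $\tau_i$ with $2\tau_i+1\le D$. Then this algorithm tolerates the bounds $(2\tau_i+1)/t^2$ over the same range.

We now derive (2) and (3). For $M_{\min}<D\le\delta$, let $\tau(D)$ be the largest uniform integer error bound that permits robust reconstruction on $[0,D)$. Define

$$\Theta(D)=\min\left\{M_{\min},\ \min_{B_1,\dots,B_k;\ k\ge2}\left(\frac{\delta_{B_1}\cdots\delta_{B_k}}D\right)^{1/(k-1)}\right\},$$

where $B_1,\dots,B_k$ runs over the partitions of $\{1,\dots,L\}$.

**Corollary 1.** *For $\kappa$-regular moduli, $t$ as in (14), and $M_{\min}<D\le\delta$,*

$$\Theta(D)/t^2\le2\tau(D)+1\le C_0\Theta(D).$$

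*The upper bound holds for arbitrary moduli.*

*Proof.* If $2\tau\ge M_{\min}$, then $N=0$ and $N=M_{\min}$ can produce the same observation. So $2\tau(D)+1\le M_{\min}$, and Theorem 1 applies. With $B_0=\{0\}$, it gives

$$D(2\tau(D)+1)^{k-1}\le C_0\,\delta_{B_1}\cdots\delta_{B_k}.$$

This proves the upper bound.

For the lower bound, write $\Theta=\Theta(D)$ and note that $1\le\Theta\le M_{\min}<D$. At the vector $(D,\Theta,\dots,\Theta)$, a grouping with $B_0\ne\{0\}$ has value $\prod_{j\ge1}(\Theta/\delta_{B_j})\le1$. A grouping with $B_0=\{0\}$ has value $D\Theta^{k-1}/\prod_{j\ge1}\delta_{B_j}\le1$. So Theorem 4 gives $\tau(D)\ge\lfloor\Theta/t^2\rfloor$, which implies the lower bound. ∎

At $D=\delta$, the term $M_{\min}$ is redundant, because separating the smallest modulus from the others gives a value at most $M_{\min}$. This proves (2).

Next, fix $\boldsymbol\tau=(\tau_1,\dots,\tau_L)$. As in [8], let the dynamic range $D(\boldsymbol\tau)$ be the largest $D\le\delta$ that permits robust reconstruction. With $w_i=2\tau_i+1$ and $w_{\min}=\min_{1\le i\le L}w_i$, put

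$$F=w_{\min}\min_{B_1,\dots,B_k}\prod_{j=1}^k\frac{\delta_{B_j}}{w_{B_j}}.$$

Here all partitions of $\{1,\dots,L\}$ are allowed. The one with $k=1$ shows that $F\le\delta$.

**Corollary 2.** *For $\kappa$-regular moduli, if $2\tau_i+1\le M_{\min}/\kappa$ for all $i$, then*

$$\lfloor F/\kappa^L\rfloor\le D(\boldsymbol\tau)\le C_0F.$$

*Proof.* The groupings with $B_0=\{0\}$ give $A(w)\ge D/F$. So Theorem 1 proves the upper bound.

For the lower bound, let $w_0=D=\lfloor F/\kappa^L\rfloor$, which we may assume is positive. If $B_0=\{0\}$ and $D\ge w_{\min}$, then $A_{\mathcal P}(w)\le D/F\le\kappa^{-L}$. In all other cases, every $w_{B_j}$ is at most $M_{\min}/\kappa$, so $A_{\mathcal P}(w)\le\kappa^{-k}$. By (5), $A(\kappa w)=1$.

Since $\kappa w\in[1,X]^{L+1}$, regularity gives $Z(\kappa w)\le\kappa$. A nonzero point of $\Lambda\cap\Omega_w$ would have at least $2\lfloor\kappa\rfloor+1>\kappa$ integer multiples in $\Omega_{\kappa w}$. Hence $Z(w)=1$, and so $\ell(w)=1$. ∎

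## V. Examples

We now compare the closed forms with the multi-stage bounds of [3]. In the first two examples, "almost all" refers to prime factors as in Remark 1, with $Q\to\infty$. Almost all such tuples consist of distinct primes.

**Example 1.** Let $L\ge3$, and give each pair $\{i,j\}$ its own prime factor $q_{ij}\in(Q/2,Q]$. In any multi-stage scheme of [3], the first combination of different moduli has a bound at most a quarter of the largest pairwise gcd. So the guaranteed uniform bound is at most $Q/4$, for any grouping and any number of stages.

For a partition into $k$ groups, $\delta_{B_1}\cdots\delta_{B_k}/\delta$ is the product of the $q_{ij}$ with $i$ and $j$ in different groups. The number of such pairs is at least

$$\binom L2-\binom{L-k+1}2=\frac{(k-1)(2L-k)}2\ge\frac{(k-1)L}2,$$

with equality throughout for $k=L$. By Corollary 1, almost all these moduli have

$$\tau(\delta)=Q^{L/2+o(1)}.$$

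The algorithm of Section IV attains this exponent.

**Example 2.** Consider two clusters with weak links between them:

$$M_1=gq_{13}q_{14},\quad M_2=gq_{23}q_{24},\quad M_3=hq_{13}q_{23},\quad M_4=hq_{14}q_{24}.$$

Here $q_{ij}\in(Q/2,Q]$ and $g,h\in(Q^6/2,Q^6]$ are primes. Let all $\tau_i=\lfloor Q^y\rfloor$, with fixed $0\le y<8$. By Corollary 2, almost all these moduli have

$$D(\boldsymbol\tau)=Q^{\min(16,\ 20-y,\ 32-3y)+o(1)}.$$

The three terms come from one group, the two clusters, and four single moduli, respectively. No other partition gives a smaller value. The full range survives up to $y=4$. The clusters then limit the range until $y=6$, and after that the individual moduli do.

**Example 3.** The words "almost all" cannot be removed. Take co-prime $a,b\in(Q/2,Q]$, put $c=a+b$, and use the moduli $bc$, $ca$, $ab$. Then $\Theta(\delta)$ has order $Q^{3/2}$.

However, let $n$ be the inverse of $b$ modulo $a$, with $0<n<a$. The integer $N=bcn<\delta$ has remainders $0,c,b$. It can be confused with $0$ once $2\tau\ge c$, so $\tau(\delta)<Q$. These triples form a fraction of order $1/Q$ of all triples with $a,b\le Q$ and $c\le2Q$. Hence, for small fixed $\epsilon$, the exceptional fraction in Remark 1 cannot in general decay faster than a power of $X$.

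## VI. Conclusion

We studied the robust CRT for moduli with an arbitrary pattern of common factors. Every grouping limits the performance of every reconstruction method. For fixed numbers of moduli and factors, and for almost all factors below prescribed limits with product at most $X$, these limits are attained up to a factor $X^{o(1)}$. This determines the list size, the success probability and the trade-off between range and robustness to that accuracy.

The results are asymptotic, and they do not certify a particular set of small moduli, for which the exact tests of [7], [8] remain appropriate. We do not know whether $\kappa$ in Theorem 2 can be made independent of $X$ when a fixed small fraction of the tuples is excluded.
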